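\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rec}{\mathcal R_K}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Signed Permutohedra and the Convex Constraints That Preserve Exact Recovery via Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained matching pursuit, introduced by Shen and Mousavi, builds a known constraint into orthogonal matching pursuit (OMP). A correct constraint can nevertheless make the algorithm fail on a matrix for which the OMP succeeds. This paper asks which constraints never do so, and calls them safe. Among closed convex sets that contain the origin in their interior or are closed under coordinate projections, the answer is given by sign constraints and signed permutohedra. Their intersections, which include the cube, the $\ell_1$-ball and the capped simplices, are safe at every sparsity level. Conversely, a set that is safe for $K$-sparse vectors has this form on all $(K-1)$-sparse vectors, and $K-1$ cannot be replaced by $K$. We also determine exactly which matrices achieve uniform recovery on these sets: they are the matrices satisfying a one-sided version of Tropp's exact recovery condition. In particular, we obtain an explicit necessary and sufficient condition for uniform recovery via the nonnegative OMP, for every $K$.
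\end{abstract}

\section{Introduction}

Orthogonal matching pursuit (OMP) \cite{PRK} is a basic method for finding a sparse vector from few linear measurements, and its uniform recovery behavior is well understood. It recovers all $K$-sparse vectors without selecting a wrong index if and only if Tropp's exact recovery condition holds for every support of size at most $K$ \cite{Tropp}. Sharp sufficient conditions are known in terms of the coherence \cite{Tropp} and the restricted isometry constant \cite{Mo}.

In applications, the unknown vector often has known signs, bounded entries, or a bounded sum. Shen and Mousavi \cite{SM} proposed constrained matching pursuit, which enforces a constraint set $\Pc$ both when an index is selected and when the coefficients are updated. They singled out the coordinate projection (CP) admissible sets and gave sufficient recovery conditions on the convex ones. On the nonnegative orthant, they found necessary and sufficient conditions for fixed supports of size two and three. Other guarantees for sign-constrained versions of the OMP are sufficient conditions based on coherence \cite{BEZ,NSID,RTS}. In particular, Nguyen, Soussen, Idier and Djermoune \cite{NSID} proved $K$-step recovery via the nonnegative OMP when the coherence is below $1/(2K-1)$.

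One might expect that correct prior information can only help. This is false: on the Euclidean ball, constrained matching pursuit fails for every matrix whose columns are not orthogonal (cf.\ Example~\ref{ex:ball}). A different effect of this kind, concerning the risk of constrained least squares, is studied in \cite{AG}. We are thus led to the following question: \emph{for which sets $\Pc$ does constrained matching pursuit recover all $K$-sparse vectors of $\Pc$, for every matrix with which the OMP recovers all $K$-sparse vectors?} We call such sets $K$-safe. To the best of our knowledge, this question has not been considered before.

The answer involves the signed permutohedra. For $w_1\ge\dots\ge w_N\ge0$ with $w_1>0$, let $W_k:=w_1+\dots+w_k$ and
\begin{equation}\label{eq:Pi}
\Pi(w):=\Big\{x\in\R^N \ \Big|\ \sum_{i\in T}|x_i|\le W_{|T|}\ \text{ for all } T\subseteq\{1,\dots,N\}\Big\}.
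\end{equation}
This is the convex hull of the signed permutations of $w$. Let $\Cc$ be a product of copies of $\R$, $\R_+$ and $\R_-$. We first characterize the matrices achieving uniform recovery on $\Cc$ by a one-sided exact recovery condition (Theorem~\ref{thm:cone}). We then show that exactly the same matrices work on $\Cc\cap\Pi(w)$, whatever $w$ is (Theorem~\ref{thm:perm}). Hence these sets are safe, and every uniform $K$-step guarantee for the OMP holds on them unchanged. Our main result is the converse (Theorem~\ref{thm:main}): a $K$-safe closed convex set that is CP admissible, or has the origin in its interior, agrees with some $\Cc$ or $\Cc\cap\Pi(w)$ on all $(K-1)$-sparse vectors. Neither symmetry nor polyhedrality is assumed; both are forced. This yields a complete classification of the safe constraints that are defined consistently in all dimensions (Corollary~\ref{cor:all}). For fixed $N$ and $K$, we obtain a complete classification of the CP admissible sets that preserve the recovery condition $(\mathbf H)$ of \cite{SM} (Theorem~\ref{thm:H}).

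The paper proceeds as follows. Section~\ref{sec:pre} describes the algorithm and defines safe sets. Sections~\ref{sec:cone} and \ref{sec:perm} treat cones and signed permutohedra, respectively. The converse is proved in Section~\ref{sec:main}. Section~\ref{sec:H} concerns condition $(\mathbf H)$, and conclusions are drawn in Section~\ref{sec:end}.

\emph{Notation.} Throughout, $2\le K<N$, and every measurement matrix $A$ has $N$ columns $A_{\bullet j}$ of unit Euclidean norm. For an index set $J$, $A_{\bullet J}$ is the corresponding submatrix and $A_{\bullet J}^\dagger$ is its pseudoinverse. Further, $\R^J$ is the space of vectors supported in $J$, $\pi_J$ is the coordinate projection onto it, $\one_J$ is the indicator vector of $J$, and $\Pc_J:=\Pc\cap\R^J$. The standard basis vectors are $\e_j$, and $\Sigma_k$ is the set of vectors with at most $k$ nonzero entries. For $x\ne0$, let $|x|_{\min}:=\min_{i\in\supp(x)}|x_i|$. For $t\in\R$, let $t_\pm:=\max(\pm t,0)$.

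\section{Constrained Matching Pursuit and Safe Sets: Preliminary Results}\label{sec:pre}

A \emph{sign cone} is a product $\Cc=\Cc_1\times\dots\times\Cc_N$ with each $\Cc_i\in\{\R,\R_+,\R_-\}$. A \emph{constraint set} is a closed convex set $\Pc$ that coincides with a sign cone near the origin. This cone is always denoted by $\Cc$, and it contains $\Pc$. Following \cite{SM}, a set $X$ is \emph{CP admissible} if $\pi_J(X)\subseteq X$ for every $J$.

Every closed convex set with the origin in its interior is a constraint set. So is every closed, convex and CP admissible set, once the coordinates that vanish identically on it are discarded. Indeed, such a set contains a segment of each coordinate half-axis in whose direction it extends, and the convex hull of these segments is a neighborhood of $0$ in a sign cone containing the set.

A pair $(j,\sigma)$ with $\sigma=\pm1$ is \emph{allowed} if $\sigma\in\Cc_j$. Define
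\[
\psi_j(t):=\max\{st \mid s\in\Cc_j,\ |s|\le1\},
\]
which equals $|t|$, $t_+$ or $t_-$ according as $\Cc_j$ is $\R$, $\R_+$ or $\R_-$. A direction $d$ is \emph{feasible} at $v\in\Pc$ if $v+\varepsilon d\in\Pc$ for some $\varepsilon>0$. The feasible directions form a convex cone. A vector $n\in\R^J$ is \emph{normal} to $\Pc_J$ at $v$ if $\langle n,x-v\rangle\le0$ for all $x\in\Pc_J$.

Let $u\in\Pc\cap\Sigma_K$ and $S:=\supp(u)$. For an index set $J$, let $v$ minimize $\|A(u-x)\|_2$ over $x\in\Pc_J$, and let $g:=A^TA(u-v)$. The optimality condition for $v$ is that $\pi_Jg$ is normal to $\Pc_J$ at $v$. The \emph{gain} of an index $j$ at $J$ is
\[
\Delta_j:=\|A(u-v)\|_2^2-\min_{t:\ v+t\e_j\in\Pc}\|A(u-v-t\e_j)\|_2^2 .
\]
Constrained matching pursuit \cite[Algorithm 1]{SM} starts from $J=\emptyset$ and repeatedly adds an index of largest gain to $J$. A \emph{run} is an execution with any choice of tie breaking. For $\Pc=\R^N$, the algorithm is the OMP.

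We have $\Delta_j=0$ for $j\in J$. For $j\notin J$,
\begin{equation}\label{eq:gain}
\Delta_j=\max_{\sigma=\pm1}\varphi\big(\sigma g_j,\,b_j^\sigma(v)\big),
\end{equation}
where
\[
b_j^\sigma(v):=\sup\{t\ge0\mid v+t\sigma\e_j\in\Pc\},\qquad
\varphi(\gamma,b):=\max_{0\le t\le b}(2\gamma t-t^2).
\]
We call $b_j^\sigma(v)$ a \emph{range} at $v$ if $(j,\sigma)$ is allowed and $j\notin\supp(v)$. The function $b_j^\sigma$ is concave and upper semicontinuous on $\Pc$, and it is either finite everywhere or infinite everywhere. For $b>0$, the function $\varphi(\cdot,b)$ is continuous, vanishes on $\R_-$, and is strictly increasing on $\R_+$. Moreover, $\varphi(\gamma,b)\le\gamma^2$, with equality when $0\le\gamma\le b$, and
\begin{equation}\label{eq:phi}
b<\min(\gamma,b')\quad\Longrightarrow\quad\varphi(\gamma,b)<\varphi(\gamma,b').
\end{equation}

We say that $A$ \emph{recovers} $u$ on $\Pc$ if every run reaches $J=S$ in $|S|$ steps and $u$ is then the unique minimizer. The first requirement holds if and only if
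\begin{equation}\label{eq:step}
\max_{i\in S\setminus J}\Delta_i\ >\ \max_{j\notin S}\Delta_j
\end{equation}
at every $J\subsetneq S$ reached by a run; see \cite[Theorem 3.1]{SM}. \emph{Condition $(\mathbf H)$} of \cite{SM} requires \eqref{eq:step} for all $u\in\Pc\cap\Sigma_K$ and all $J\subsetneq S$, whether reached or not. Both notions depend on $\Pc$ only through $\Pc\cap\Sigma_K$.

\begin{definition}
Let $\Rec(\Pc)$ be the set of matrices, with any number of rows, that recover every $u\in\Pc\cap\Sigma_K$ on $\Pc$. A constraint set $\Pc$ is \emph{$K$-safe} if $\Rec(\R^N)\subseteq\Rec(\Pc)$.
\end{definition}

Safety is preserved by dilations, permutations of coordinates, and sign changes of coordinates. We use these normalizations freely.

\begin{example}\label{ex:ball}
Let $\Pc$ be the unit $\ell_p$-ball with $1<p<\infty$, and suppose $\theta:=\langle A_{\bullet1},A_{\bullet2}\rangle>0$. Take $u=(1-\varepsilon^p)^{1/p}\e_1+\varepsilon\e_2$ with $\varepsilon>0$ small. At the first step, $g_1=u_1+\theta\varepsilon>1$ and $g_1\ge g_2>0$. If \eqref{eq:step} holds there, some run selects index $1$ and arrives at $v=\e_1$. All ranges at $\e_1$ vanish, so \eqref{eq:step} fails at the second step. By symmetry, every matrix in $\Rec(\Pc)$ has orthonormal columns.
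\end{example}

The next lemma shows that information beyond the signs never enlarges the class of successful matrices.

\begin{lemma}\label{lem:local}
For every constraint set, $\Rec(\Pc)\subseteq\Rec(\Cc)$. Moreover, any $K$ columns of a matrix in $\Rec(\Pc)$ are linearly independent.
\end{lemma}

\begin{proof}
Let $A\in\Rec(\Pc)$ and $|S|\le K$. A small $u\in\Cc$ with support $S$ is interior to $\Pc_S$ in $\R^S$. Hence the uniqueness of the final minimizer forces $A_{\bullet S}$ to have full column rank.

Now let $u\in\Cc\cap\Sigma_K$. The minimizers on $\Cc_J$ for $J\subseteq\supp(u)$, together with their optimal one-coordinate updates in $\Cc$, form a finite set of vectors, each positively homogeneous in $u$. After $u$ is multiplied by a small positive number, all of them lie in $\Pc\subseteq\Cc$ and so are optimal for $\Pc$ too. The runs on $\Pc$ and on $\Cc$ then coincide.
\end{proof}

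\section{Necessary and Sufficient Conditions for Uniform Exact Recovery on Sign Cones}\label{sec:cone}

For a matrix $A$ and a sign cone $\Cc$, we introduce the following condition.

\medskip\noindent
$(\mathbf E)$: For every index set $T$ with $|T|\le K$, the matrix $A_{\bullet T}$ has full column rank, and for every allowed $(j,\sigma)$ with $j\notin T$,
\begin{equation}\label{eq:E}
\sum_{i\in T}\psi_i\big(\sigma\,(A_{\bullet T}^\dagger A_{\bullet j})_i\big)<1 .
\end{equation}

For $\Cc=\R^N$, this is Tropp's condition on all supports of size at most $K$. For $\Cc=\R^N_+$, inequality \eqref{eq:E} reads $\|(A_{\bullet T}^\dagger A_{\bullet j})_+\|_1<1$. The plain sum of the same coefficients occurs in the analysis of nonnegative $\ell_1$-methods \cite{IDP}.

Tropp's argument does not apply directly under sign constraints. A large negative correlation on the support is invisible to the selection rule, yet it can raise the correlation of a wrong column. We overcome this with a maximum principle, beginning with the case in which the difficulty is absent.

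\begin{lemma}\label{lem:simple}
Let $z\in\R^N$, $g=A^TAz$, let $(j,\sigma)$ be allowed, and let $T:=\supp(z)\setminus\{j\}$. Suppose that $A_{\bullet T}$ has full column rank, that \eqref{eq:E} holds for $T$ and $(j,\sigma)$, and that $g_i\in\Cc_i\cap[-1,1]$ for all $i\in T$. Then
\begin{equation}\label{eq:imp}
\sigma g_j\ge1\quad\Longrightarrow\quad\sigma z_j>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $c:=A_{\bullet T}^\dagger A_{\bullet j}$ and $q:=A_{\bullet j}-A_{\bullet T}c$. Then $z_j\|q\|_2^2=\langle q,Az\rangle=g_j-\sum_{i\in T}c_ig_i$. If $\sigma g_j\ge1$, we obtain $\sigma z_j\|q\|_2^2\ge1-\sum_{i\in T}\psi_i(\sigma c_i)>0$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Suppose $(\mathbf E)$ holds. Let $0\ne z\in\Sigma_K$ and $g=A^TAz$ satisfy
\begin{equation}\label{eq:sign}
z_i\in\Cc_i\quad\text{or}\quad g_i\in\Cc_i,\qquad i=1,\dots,N.
\end{equation}
Then $\mu:=\max_{1\le j\le N}\psi_j(g_j)$ is positive, and $z_jg_j>0$ whenever $\psi_j(g_j)=\mu$.
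\end{lemma}

\begin{proof}
Since $\langle z,g\rangle=\|Az\|_2^2>0$, some $i$ has $z_ig_i>0$. By \eqref{eq:sign}, $g_i\in\Cc_i$, so $\mu>0$. After dividing $z$ by $\mu$, it suffices to prove the following claim: if $z\in\Sigma_K$ satisfies \eqref{eq:sign} and $\psi_i(g_i)\le1$ on $S:=\supp(z)$, then \eqref{eq:imp} holds for every allowed $(j,\sigma)$.

We use induction on $|S|$. Let $B:=\{i\in S\mid g_i\notin\Cc_i\}$. If $B$ is empty, Lemma~\ref{lem:simple} applies. Otherwise, after sign changes, $\Cc_i=\R_+$ and $z_i>0>g_i$ for all $i\in B$. Writing $g':=A^TAz'$, define
\[
Z:=\{z'\in\R^S\mid g'_i=g_i\text{ for }i\in S\setminus B,\quad z'_i\ge0\text{ and }g'_i\le1\text{ for }i\in B\}.
\]
This polyhedron contains $z$, and each of its points satisfies the hypotheses of the claim. It is bounded, because $\|Az'\|_2^2=\langle z',g'\rangle\le\|z'\|_1$ on $Z$ and $A_{\bullet S}$ has full column rank.

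The equations defining $Z$ determine an affine space of dimension $|B|$. Hence at least $|B|$ of the $2|B|$ inequalities are active at a vertex $z'$. If $z'_i=0$ for some $i\in B$, then $z'$ has a smaller support, and the induction hypothesis gives $g'_i<1$. Therefore exactly one of $z'_i=0$ and $g'_i=1$ holds for each $i\in B$. It follows that $g'_i\in\Cc_i\cap[-1,1]$ on $\supp(z')$. By Lemma~\ref{lem:simple}, every vertex satisfies \eqref{eq:imp}.

Suppose now that $(j,\sigma)$ is allowed and $\sigma g_j\ge1$. Then $j\notin B$. If $j\notin S$, some vertex has $\sigma g'_j\ge1$ and $z'_j=0$, which is impossible. Thus $j\in S\setminus B$, so every vertex has $g'_j=g_j$ and hence $\sigma z'_j>0$. Since $z$ is a convex combination of vertices, $\sigma z_j>0$.
\end{proof}

Complementary vertices of this kind are familiar from the theory of $n$-step vectors for linear complementarity problems \cite{PC}. In the necessity part of the next theorem, we steer the algorithm by coefficients of very different sizes, an idea taken from the reachability analysis of Soussen, Gribonval, Idier and Herzet \cite{SGIH}.

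\begin{theorem}\label{thm:cone}
For a sign cone $\Cc$, the following are equivalent:
\begin{itemize}
\item[(i)] $A\in\Rec(\Cc)$;
\item[(ii)] any $K$ columns of $A$ are linearly independent, and $(\mathbf H)$ holds on $\Cc$;
\item[(iii)] $(\mathbf E)$ holds.
\end{itemize}
In particular, $\Rec(\R^N)\subseteq\Rec(\Cc)$.
\end{theorem}

\begin{proof}
On $\Cc$, formula \eqref{eq:gain} gives $\Delta_j=\psi_j(g_j)^2$ for $j\notin J$.

(iii) $\Rightarrow$ (ii). Let $J\subsetneq S=\supp(u)$. The optimality of $v$ gives $\psi_i(g_i)=0$ on $J$ and $g_i=0$ on $\supp(v)$. Outside $\supp(v)$, we have $(u-v)_i=u_i\in\Cc_i$. Thus Lemma~\ref{lem:max} applies to $z=u-v$, and all maximizers of $\psi_j(g_j)$ lie in $S\setminus J$. This is \eqref{eq:step}.

(ii) $\Rightarrow$ (i) is immediate.

(i) $\Rightarrow$ (iii). The rank condition follows from Lemma~\ref{lem:local}. Let $O_J$ be the orthogonal projector onto the orthogonal complement of the column space of $A_{\bullet J}$. We first claim that, if $0\ne z\in\Cc$ has a support $T$ disjoint from $J$ and $|J|+|T|\le K$, then $g=A^TO_JAz$ satisfies
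\begin{equation}\label{eq:claim}
\max_{i\in T}\psi_i(g_i)>\max_{j\notin J\cup T}\psi_j(g_j).
\end{equation}
Use induction on $k=|J|$. Write $J=\{j_1,\dots,j_k\}$ and $J_r=\{j_1,\dots,j_r\}$. Choose allowed pairs $(j_r,\sigma_r)$, and let
\[
u:=z+\sum_{r=1}^k t^{k+1-r}\sigma_r\e_{j_r}
\]
with $t$ large. The unconstrained least squares solution on $J_r$ equals $\pi_{J_r}u+O(t^{k-r})$, so it lies in $\Cc$. It is therefore the constrained minimizer, and the residual is $O_{J_r}Au$. For $r<k$, this residual divided by $t^{k-r}$ tends to $O_{J_r}A(\sigma_{r+1}\e_{j_{r+1}})$. By the induction hypothesis, $j_{r+1}$ is the unique index of largest gain for large $t$. The run thus reaches $J$ with residual $O_JAz$, and \eqref{eq:step} gives \eqref{eq:claim}.

We next prove \eqref{eq:E} for a set $U$ with $|U|\le K$, by induction on $|U|$. Let $(j,\sigma)$ be allowed with $j\notin U$, and let $c:=A_{\bullet U}^\dagger A_{\bullet j}$. For $i\in U$, choose $s_i\in\Cc_i\cap\{0,\pm1\}$ with $s_i\sigma c_i=\psi_i(\sigma c_i)$. We may assume that $T:=\supp(s)$ is nonempty. Let $z\in\R^U$ be such that $g=A^TAz$ equals $s$ on $U$. For each $i\in T$, Lemma~\ref{lem:simple} applied to $(i,s_i)$ needs \eqref{eq:E} only for a set smaller than $U$, and it gives $s_iz_i>0$. Hence $\pi_Tz\in\Cc$ has support $T$. Since $g$ vanishes on $J:=U\setminus T$, we have $Az=O_JA\pi_Tz$. By \eqref{eq:claim},
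\[
1>\psi_j(g_j)\ge\sigma g_j=\sigma\langle c,s\rangle=\sum_{i\in U}\psi_i(\sigma c_i).
\]

The last assertion of the theorem follows from $\psi_i(t)\le|t|$.
\end{proof}

The equivalence of (i) and (ii) was proved for $K=2$ on $\R^N$ and $\R^N_+$ in \cite[Corollaries 5.1 and 5.3]{SM}.

\begin{example}
Let the columns of $A\in\R^{(N-1)\times N}$ be the vertices of a regular simplex centered at the origin. Every entry of $A_{\bullet T}^\dagger A_{\bullet j}$ equals $-1/(N-|T|)$. Thus $A\in\Rec(\R^N_+)$ for all $K<N$, whereas $A\in\Rec(\R^N)$ only for $K<N/2$. Signs can therefore help strictly.
\end{example}

\section{Uniform Exact Recovery on Signed Permutohedra}\label{sec:perm}

A bounded set presents two new dangers. The largest correlation may belong to an index that has already been selected, and the iterate may leave no room for a further index. To exclude the first, we use the following form of Edmonds' greedy theorem for polymatroids \cite{Edmonds}.

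\begin{lemma}\label{lem:tight}
Let $v$ maximize $\langle g,\cdot\rangle$ over $\Cc\cap\Pi(w)\cap\R^J$. Then $g_iv_i\ge0$ for all $i$. Moreover, for every $t\ge0$, the set $J_t:=\{i\in J\mid\psi_i(g_i)>t\}$ satisfies $\sum_{i\in J_t}|v_i|=W_{|J_t|}$.
\end{lemma}

\begin{proof}
Comparing $v$ with $v-v_i\e_i$ gives $g_iv_i\ge0$. Hence
\[
\langle g,v\rangle=\sum_{i\in J}\psi_i(g_i)|v_i|=\int_0^\infty\sum_{i\in J_t}|v_i|\,dt\le\int_0^\infty W_{|J_t|}\,dt .
\]
The right side is attained by placing $w_1,w_2,\dots$ on $J_0$ in decreasing order of $\psi_i(g_i)$, with the signs of $g$. So the two integrands agree almost everywhere. They are right-continuous step functions, so they agree everywhere.
\end{proof}

For a CP admissible constraint set, consider the following properties.
\begin{itemize}
\item[P1.] $\Pc\cap\Sigma_{K-1}=\Cc\cap\Pi(w)\cap\Sigma_{K-1}$ for some $w$.
\item[P2.] At each $v\in\Pc\cap\Sigma_{K-1}$, all ranges have a common value $b(v)$.
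\item[P3.] $b(v)>0$ whenever $\|v\|_1<\|u\|_1$ for some $u\in\Pc\cap\Sigma_K$.
\end{itemize}

\begin{proposition}\label{prop:suff}
If a CP admissible constraint set $\Pc$ has properties P1--P3 and $A$ satisfies $(\mathbf E)$, then $(\mathbf H)$ holds on $\Pc$.
\end{proposition}

\begin{proof}
Let $u\in\Pc\cap\Sigma_K$ and $J\subsetneq S=\supp(u)$, with $v$ and $g$ as in Section~\ref{sec:pre}. Put $T:=\supp(v)$. By P1 and the optimality condition, Lemma~\ref{lem:tight} applies. In particular, $g_i\in\Cc_i$ on $T$, so $z=u-v$ satisfies \eqref{eq:sign}. Let $M$ be the set of maximizers of $\psi_j(g_j)$. Lemma~\ref{lem:max} gives $(u_i-v_i)g_i>0$ on $M$, and hence $M\subseteq S$.

Suppose that $M':=M\cap J$ is nonempty. Then $M'=J_t$ for some $t\ge0$. Since $v_ig_i\ge0$ and $(u_i-v_i)g_i>0$ on $M'$,
\[
\sum_{i\in M'}|u_i|>\sum_{i\in M'}|v_i|=W_{|M'|}.
\]
This contradicts $\pi_{M'}u\in\Pc\cap\Sigma_{K-1}$. Therefore $M\subseteq S\setminus J$.

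We next show that $\|v\|_1<\|u\|_1$, using the dual certificate of Fuchs \cite{Fuchs}. Let $h\in\R^T$ be such that $p:=A^TAh$ satisfies $p_i=\sgn(v_i)$ on $T$. Lemma~\ref{lem:simple}, applied to $h$, gives $h_iv_i>0$ on $T$ and $\psi_j(p_j)<1$ outside $T$. Since $S\setminus T$ is nonempty,
\[
\|u\|_1>\langle p,u\rangle=\langle p,v\rangle+\langle h,g\rangle\ge\|v\|_1 .
\]
By P3, $b(v)>0$. By P2, $\Delta_j=\varphi(\psi_j(g_j),b(v))$ for all $j\notin J$, which is strictly increasing in $\psi_j(g_j)$. The largest gain is thus attained exactly on $M$, and \eqref{eq:step} follows.
\end{proof}

\begin{theorem}\label{thm:perm}
For every sign cone $\Cc$ and every $w$,
\[
\Rec\big(\Cc\cap\Pi(w)\big)=\Rec(\Cc)=\{A\mid(\mathbf E)\text{ holds}\}.
\]
In particular, $\Cc\cap\Pi(w)$ is $K$-safe.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, Theorem~\ref{thm:cone} and Proposition~\ref{prop:suff}, it suffices to verify P2 and P3. By \eqref{eq:Pi}, every range at $v$ equals
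\begin{equation}\label{eq:range}
b(v)=\min_{T\subseteq\supp(v)}\Big(W_{|T|+1}-\sum_{i\in T}|v_i|\Big).
\end{equation}
If this minimum is zero and is attained at $T$, then $w_{|T|+1}=0$. Hence $\|v\|_1\ge W_{|T|+1}=W_N$, which is the largest $\ell_1$-norm on $\Pi(w)$.
\end{proof}

\begin{remark}
Consequently, $A$ recovers all $K$-sparse vectors of $\Cc\cap\Pi(w)$ if its coherence is below $1/(2K-1)$ \cite{Tropp}, or if its restricted isometry constant satisfies $\delta_{K+1}<1/\sqrt{K+1}$ \cite{Mo}. The choice $W_k=\min(k\rho,\tau)$ gives the cube, the $\ell_1$-ball, and the capped simplex $\{x\mid0\le x_i\le\rho,\ \sum_ix_i\le\tau\}$. The general sufficient condition of \cite[Theorem 6.1]{SM} does not apply to the unit $\ell_1$-ball or simplex, since its hypothesis C1 fails for $v=\e_1$ and $u=(\e_1+\e_2)/2$.
\end{remark}

\section{Characterization of Safe Constraint Sets}\label{sec:main}

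This section proves the converse of Theorem~\ref{thm:perm}.

\begin{theorem}\label{thm:main}
Let $\Pc$ be a $K$-safe constraint set that is CP admissible or contains the origin in its interior. Then either $\Pc=\Cc$, or there exists $w$ such that
\[
\Pc\cap\Sigma_{K-1}=\Cc\cap\Pi(w)\cap\Sigma_{K-1}.
\]
\end{theorem}

We first construct a family of matrices on which the OMP succeeds. With these matrices, we show that a smallest entry of a sparse vector in $\Pc$ can be moved to any empty position. We then restrict the possible normal vectors of $\Pc$, and conclude by induction on the sparsity. Throughout Sections~\ref{sub:chain}--\ref{sub:normal}, $\Pc$ is a $K$-safe constraint set.

\subsection{Construction of Test Matrices}\label{sub:chain}

\begin{lemma}\label{lem:dd}
If $A^TA$ has a strictly diagonally dominant inverse, then $A\in\Rec(\R^N)$.
\end{lemma}

\begin{proof}
At any $J\subsetneq S$, we have $0\ne u-v=(A^TA)^{-1}g$. By dominance, $(u-v)_j\ne0$ at every $j$ maximizing $|g_j|$. Such a $j$ lies in $S$, and it lies outside $J$ because $g$ vanishes on $J$.
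\end{proof}

Given an ordered index set $U=(i_1,\dots,i_r)$ and parameters $\theta_1,\dots,\theta_{r-1}\in[0,1)$, the \emph{chain matrix} on $U$ is the symmetric matrix $G$ with unit diagonal and $G_{i_si_t}=\theta_s\cdots\theta_{t-1}$ for $s<t$. It is positive definite. With $\theta_0=\theta_r=0$, its inverse is the tridiagonal matrix given by
\begin{equation}\label{eq:inv}
(G^{-1})_{i_si_s}=1+\frac{\theta_{s-1}^2}{1-\theta_{s-1}^2}+\frac{\theta_s^2}{1-\theta_s^2},\qquad
(G^{-1})_{i_si_{s+1}}=-\frac{\theta_s}{1-\theta_s^2}.
\end{equation}
Row $s$ is dominant with margin $1-\frac{\theta_{s-1}}{1+\theta_{s-1}}-\frac{\theta_s}{1+\theta_s}>0$. Let $A^G$ be a matrix whose Gram matrix is the direct sum of $G$ and an identity matrix. By Lemma~\ref{lem:dd}, $A^G\in\Rec(\R^N)$, and the same holds after sign changes of its columns. Chain matrices are direct sums of sampled Laplace kernels. The success of the OMP for this kernel is due to Elvira, Gribonval, Soussen and Herzet \cite{EGSH}.

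The useful feature of chains is that any column can be nearly duplicated.

\begin{lemma}\label{lem:test}
Let $u\in\Pc\cap\Sigma_K$, and let $G$ be a chain matrix on $S=\supp(u)$. Suppose that a run with $A^G$ reaches $J\subsetneq S$. Then $\Delta:=\max_{l\in S\setminus J}\Delta_l$ is positive, and
\[
\Delta\ge\varphi\big(|g_i|,\,b_j^\sigma(v)\big)\qquad\text{for all } i\in S,\ j\notin S,\ \sigma=\pm1 .
\]
\end{lemma}

\begin{proof}
Positivity follows from \eqref{eq:step}. Let $i=i_s$ and $\eta\in(\theta_s,1)$. Insert $j$ into the chain directly after $i$. Give the link from $i$ to $j$ the parameter $\eta$, and give the following link, if any, the parameter $\theta_s/\eta$. The block on $S$ is unchanged, and the distance between columns $i$ and $j$ tends to zero as $\eta\uparrow1$. Choose the sign of column $j$ so that $\sigma g_j\to|g_i|$.

The minimizers and the gains of the indices in $S$ depend only on $G$. Since the new matrix also recovers $u$, the given run is a run for it as well. Hence \eqref{eq:step} gives $\Delta>\varphi(\sigma g_j,b_j^\sigma(v))$. Now let $\eta\uparrow1$.
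\end{proof}

\subsection{Comparison of Ranges and Its Implications}

\begin{lemma}\label{lem:axes}
All ranges at the origin have the same value $\rho\in(0,\infty]$.
\end{lemma}

\begin{proof}
Suppose not. Then a smallest range and some strictly larger range belong to different coordinates. After normalization, $1=b_1^+(0)<b_3^+(0)$ and $b_2^+(0)\ge1$. We apply Lemma~\ref{lem:test} with $S=\{1,2\}$, $G_{12}=\theta$ and $j=3$.

Suppose first that some nonnegative $x\in\Pc_{\{1,2\}}$ has $x_1+x_2>1$. Then $x_2>0$. Choose $\theta\in[0,1)$ with $x_1+\theta x_2>1$, and let $u=(1-\varepsilon)\e_1+\varepsilon x$. At $J=\emptyset$, we have $g_1>1>g_2>0$ for small $\varepsilon>0$. By \eqref{eq:phi}, $\Delta=\varphi(g_1,1)<\varphi(g_1,b_3^+(0))$, a contradiction.

Otherwise, the nonnegative part of $\Pc_{\{1,2\}}$ is the triangle with vertices $0,\e_1,\e_2$. Take $u=\frac34\e_1+\frac14\e_2$ and $\theta=\frac12$. The first step selects index $1$ and gives $v=\frac78\e_1$. There $g_2=\frac3{16}$ and $b_2^+(v)=\frac18$, whereas $b_3^+(v)\ge\frac18b_3^+(0)>\frac18$ by convexity. Again \eqref{eq:phi} contradicts Lemma~\ref{lem:test}.
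\end{proof}

\begin{lemma}\label{lem:compare}
Let $1\le|J|\le K-1$, and suppose that $\Pc\cap\Sigma_{|J|}$ is CP admissible. Let $v$ have support $J$ and be interior to $\Pc_J$ in $\R^J$. Let $(i,\sigma)$ and $(j,\sigma')$ be allowed, with distinct $i,j\notin J$. Then
\[
b_i^\sigma(v)<\min\big(b_i^\sigma(0),|v|_{\min}\big)\quad\Longrightarrow\quad b_j^{\sigma'}(v)\le b_i^\sigma(v).
\]
\end{lemma}

\begin{proof}
Normalize so that $v\ge0$ and $\sigma=+1$, and write $b:=b_i^+$. Suppose that the hypothesis holds but $b_j^{\sigma'}(v)>b(v)$. By concavity, $b$ is positive and continuous on the interior of $\Pc_J$, and it is differentiable on a dense subset. All the strict inequalities persist near $v$, so we may assume that $b$, as a function on $\Pc_J$, is differentiable at $v$. Since $\langle\nabla b(v),v\rangle\le b(v)-b(0)<0$, some $p\in J$ has $\partial_pb(v)<0$. For small $\varepsilon>0$, let
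\[
u:=v-\varepsilon\e_p+b(v-\varepsilon\e_p)\,\e_i\in\Pc,\qquad\theta:=\varepsilon/u_i .
\]
Let $G$ be the chain matrix on $J\cup\{i\}$ whose only nonzero parameter is $G_{pi}=\theta$.

The columns of $A=A^G$ indexed by $J$ are orthonormal, and $\langle A_{\bullet l},Au\rangle=v_l$ for $l\in J$. For $J'\subseteq J$, the minimizer is therefore $\pi_{J'}v\in\Pc$, and each $l\in J\setminus J'$ has gain $v_l^2$. The gain of $i$ is at most $g_i^2=b(v)^2+O(\varepsilon)<|v|_{\min}^2$. Hence the run reaches $J$ with minimizer $v$. At that point,
\[
g_i=u_i-\theta\varepsilon=b(v)-\varepsilon\,\partial_pb(v)+o(\varepsilon)>b(v).
\]
By \eqref{eq:phi}, $\Delta=\varphi(g_i,b(v))<\varphi(g_i,b_j^{\sigma'}(v))$, which contradicts Lemma~\ref{lem:test}.
\end{proof}

A first implication is that CP admissibility, which is a hypothesis in \cite{SM}, follows from safety.

\begin{proposition}\label{prop:cp}
If the origin is interior to $\Pc$, then $\Pc\cap\Sigma_K$ is CP admissible.
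\end{proposition}

\begin{proof}
The set $\Pc\cap\Sigma_1$ is CP admissible. Suppose that, for some $k\le K-1$, $\Pc\cap\Sigma_k$ is CP admissible but $\Pc\cap\Sigma_{k+1}$ is not. Then some $x\in\Pc$ has support $J\cup\{i\}$, where $|J|=k$ and $\pi_Jx\notin\Pc$. We may assume $x_i>0$.

Let $t\in(0,1)$ be the largest number with $v:=t\pi_Jx\in\Pc$. The point $tx=v+tx_i\e_i$ is interior to $\Pc$, and $v$ is not. Hence $b_i^-(v)=0$. As $s\uparrow1$, the interior points $sv$ satisfy $b_i^-(sv)\to0$ and $b_i^+(sv)\ge stx_i$. Pick $j\notin J\cup\{i\}$. For $s$ near $1$, Lemma~\ref{lem:compare} gives first $b_j^+(sv)\le b_i^-(sv)$ and then $b_i^+(sv)\le b_j^+(sv)$. This is a contradiction.
\end{proof}

In the situation of Proposition~\ref{prop:cp}, the closed convex hull of $\Pc\cap\Sigma_K$ is a CP admissible constraint set that is contained in $\Pc$ and has the same $K$-sparse vectors. It thus suffices to prove Theorem~\ref{thm:main} for CP admissible sets. Further, if $\rho=\infty$, then $\Pc=\Cc$ by convexity. \emph{For the rest of the proof, we assume that $\Pc$ is CP admissible and $\rho<\infty$.} Then $\Pc\subseteq[-\rho,\rho]^N$.

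\begin{lemma}\label{lem:move}
For $0\ne v\in\Pc\cap\Sigma_{K-1}$, the number $\min(b_j^\sigma(v),|v|_{\min})$ is the same for all ranges at $v$. Consequently:
\begin{itemize}
\item[(i)] the ranges at $v$ are either all positive or all zero;
\item[(ii)] if $0\ne x\in\Pc\cap\Sigma_K$, $|x_l|=|x|_{\min}$, and $(j,\sigma)$ is allowed with $j\notin\supp(x)$, then $x-x_l\e_l+\sigma|x_l|\e_j\in\Pc$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J:=\supp(v)$, and suppose first that $v$ is interior to $\Pc_J$. Note that $|v|_{\min}\le\rho$. If some range at $v$ is less than $|v|_{\min}$, then Lemma~\ref{lem:compare}, used in both directions, shows that it equals every range belonging to another coordinate. At least two coordinates lie outside $J$, so all ranges are equal. If no range is less than $|v|_{\min}$, there is nothing to prove.

For general $v$, the box with opposite corners $0$ and $v$ lies in $\Pc_J$, so $sv$ is interior for $0<s<1$. Concavity and upper semicontinuity give $b_j^\sigma(sv)\to b_j^\sigma(v)$ as $s\uparrow1$. This proves the first assertion, and (i) follows. For (ii), apply the first assertion to $v=x-x_l\e_l$, or use Lemma~\ref{lem:axes} if this vector is zero.
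\end{proof}

\subsection{Restrictions on Normal Vectors}\label{sub:normal}

In this subsection, $v\in\Pc$ is nonnegative and has support $J$, where $1\le|J|\le K-1$. The pair $(i,+1)$ is allowed, with $i\notin J$. We also assume that $\Pc_{J'}$ is a polytope for every $J'\subsetneq J$.

\begin{lemma}\label{lem:perturb}
Let $G$ be a chain matrix on $J\cup\{i\}$, and let $d\in\R^{J\cup\{i\}}$ be feasible at $v$ with $d_i>0$. Put $h:=Gd$, and suppose that $\pi_Jh$ is normal to $\Pc_J$ at $v$. Then $\e_i$ is feasible at $v$, and $|h_i|\ge|h_l|$ for all $l\in J$.
\end{lemma}

\begin{proof}
Let $u=v+\varepsilon d$ with $\varepsilon\ge0$ small, and use $A^G$. For each $J'\subsetneq J$, the minimizer on $\Pc_{J'}$ is a metric projection, so it depends continuously on $\varepsilon$. A finite, upper semicontinuous concave function on a polytope is continuous \cite[Theorem 10.2]{Rock}. Thus, by \eqref{eq:gain}, all gains at $J'$ are continuous in $\varepsilon$.

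For small $\varepsilon>0$, every index of largest gain for the signal $u$ at $J'$ is therefore also one for the signal $v$. Since $v$ is recovered, every run for $u$ reaches $J$. There the minimizer is $v$ by the optimality condition, and $g=\varepsilon h$.

By Lemma~\ref{lem:test}, $\Delta_i>0$. Hence all ranges at $v$ are positive, by Lemma~\ref{lem:move}(i). In particular, $\e_i$ is feasible. Take an allowed $(j,\sigma)$ with $j\notin J\cup\{i\}$. For small $\varepsilon$, Lemma~\ref{lem:test} gives $\varepsilon^2h_i^2\ge\Delta_i\ge\varphi(\varepsilon|h_l|,b_j^\sigma(v))=\varepsilon^2h_l^2$.
\end{proof}

\begin{lemma}\label{lem:forbid}
Let $F\subseteq\R^J$ be the cone of feasible directions of $\Pc_J$ at $v$. The following cannot both hold:
\begin{itemize}
\item[(a)] $\e_i-\theta\e_p$ is feasible at $v$ for some $p\in J$ and $\theta\in[0,1)$;
\item[(b)] there are a normal vector $n$ to $\Pc_J$ at $v$ and indices $q_0,\dots,q_r\in J$, $r\ge1$, such that $n_{q_0}>\dots>n_{q_r}>0$ and $-(\e_{q_1}+\dots+\e_{q_r})$ is interior to $F$ in $\R^J$.
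\end{itemize}
\end{lemma}

\begin{proof}
Suppose both hold. Let $d=\e_i-\theta\e_p$, and take the chain matrix with $G_{pi}=\theta$ and all other parameters zero. Then $\pi_J(Gd)=0$, so $\e_i$ is feasible at $v$ by Lemma~\ref{lem:perturb}.

By (b), we can fix $a\in(0,1)$ so small that
\[
d^0:=a\,\e_{q_0}+(r-a)\,\e_i-\e_{q_1}-\dots-\e_{q_r}
\]
has $\pi_Jd^0$ in the interior of $F$. Define $h\in\R^{J\cup\{i\}}$ by $\pi_Jh=n$ and $h_i=(n_{q_0}+n_{q_1})/2$. Let $(i_1,\dots,i_{r+2}):=(q_0,i,q_1,\dots,q_r)$. In this order, $h$ is strictly decreasing. The partial sums $D_s:=d^0_{i_1}+\dots+d^0_{i_s}$ are positive for $1\le s\le r+1$, and $D_0=D_{r+2}=0$. For small $\kappa>0$, form the chain matrix $G_\kappa$ with this order and the parameters
\[
\theta_s:=1-\kappa\,\frac{h_{i_s}-h_{i_{s+1}}}{2D_s},\qquad s=1,\dots,r+1,
\]
appending the other indices of $J$ with parameter zero. As $\kappa\downarrow0$, both $\kappa\theta_s/(1-\theta_s^2)$ and $\kappa\theta_s^2/(1-\theta_s^2)$ tend to $D_s/(h_{i_s}-h_{i_{s+1}})$. By \eqref{eq:inv}, the entry $i_s$ of $d^\kappa:=\kappa G_\kappa^{-1}h$ tends to $D_s-D_{s-1}$, and the appended entries tend to zero. That is, $d^\kappa\to d^0$.

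For small $\kappa$, we thus have $\pi_Jd^\kappa\in F$ and $d^\kappa_i>0$. Since $\e_i$ is feasible, so is $d^\kappa$. Moreover, $\pi_J(G_\kappa d^\kappa)=\kappa n$ is normal. Lemma~\ref{lem:perturb} gives $|h_i|\ge n_{q_0}$, which contradicts the choice of $h_i$.
\end{proof}

\subsection{Proof of the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct $w_1\ge\dots\ge w_k\ge0$ by induction on $k\le K-1$, so that
\begin{equation}\label{eq:ind}
\Pc\cap\Sigma_k=\Cc\cap\Pi(w_1,\dots,w_k,0,\dots,0)\cap\Sigma_k .
\end{equation}
For $k=1$, take $w_1=\rho$. Suppose that \eqref{eq:ind} holds for some $k\le K-2$. Fix a set $J$ of size $k+1$, an index $i\notin J$, and allowed signs on $J\cup\{i\}$. We normalize all these signs to be positive. The results of Section~\ref{sub:normal} are available at every nonnegative point of $\Pc$ with support $J$. Define
\[
Q:=\Pc\cap\R^J_+,\qquad
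R:=\{x\in\R^J_+\mid\langle\one_T,x\rangle\le W_{|T|}\text{ for all }T\subsetneq J\},\qquad
\tau:=\max_{x\in Q}\,\langle\one_J,x\rangle .
\]
By \eqref{eq:ind} and CP admissibility, $Q\subseteq R$, and these two sets have the same $k$-sparse points.

\medskip
$\bullet$ Step 1: We show that $Q=\{x\in R\mid\langle\one_J,x\rangle\le\tau\}$.

Let $\gamma\ge\gamma_R$ be the gauges of $Q$ and $R$ on $\R^J_+$. The gauge $\gamma_R$ is monotone and invariant under permutations. Call $x$ \emph{regular} if its entries on $J$ are positive and distinct and $\gamma$ is differentiable at $x$. Regular points are dense. At such a point, $n:=\nabla\gamma(x)$ satisfies
\begin{equation}\label{eq:gauge}
\langle n,x\rangle=\gamma(x),\qquad\langle n,y\rangle\le\gamma(y)\quad\text{for all }y\in\R^J_+ .
\end{equation}

Let $x$ be regular with $\gamma(x)>\gamma_R(x)$, and scale it so that $\gamma(x)=1$. Then $n$ is normal to $\Pc_J$ at $x$, and every $d\in\R^J$ with $\langle n,d\rangle<0$ is interior to the cone of feasible directions of $\Pc_J$. For $q\in J$, we have
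\[
1-n_qx_q\le\gamma(x-x_q\e_q)=\gamma_R(x-x_q\e_q)\le\gamma_R(x)<1 .
\]
Hence all entries of $n$ on $J$ are positive.

Let $l$ be the index of the smallest entry of $x$ on $J$. We claim that $n_l=\max_{q\in J}n_q$. Otherwise $n_p>n_l$ for some $p$, and $\e_l-\theta\e_p$ is feasible at $x$ for any $\theta\in(n_l/n_p,1)$. By Lemma~\ref{lem:move}(ii), $\e_i-\e_l$ is feasible too. Their sum gives (a) of Lemma~\ref{lem:forbid}, while (b) holds with $q_0=p$ and $q_1=l$. This contradiction proves the claim at every regular point where $\gamma>\gamma_R$.

Suppose next that $n_p<n_l$ for some $p\in J$. Let $y\mapsto y^*$ exchange the entries $p$ and $l$. By \eqref{eq:gauge},
\[
\gamma(x^*)\ge\gamma(x)+(n_l-n_p)(x_p-x_l)>\gamma(x)>\gamma_R(x^*).
\]
A regular $y$ near $x^*$ therefore has $\gamma(y)>\gamma_R(y)$, and its smallest entry is $y_p$. By the claim, $n':=\nabla\gamma(y)$ satisfies $n'_p\ge n'_l$. Thus
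\[
\gamma(y^*)\ge\gamma(y)+(n'_p-n'_l)(y_l-y_p)\ge\gamma(y).
\]
Letting $y\to x^*$ gives $\gamma(x)\ge\gamma(x^*)$, a contradiction.

Consequently, $n$ is a multiple of $\one_J$, and \eqref{eq:gauge} forces $n=\one_J/\tau$. It follows that $\gamma=\max(\gamma_R,\langle\one_J,\cdot\rangle/\tau)$ at all regular points, and by continuity at all positive points. The two closed convex sets in question have the same positive points, and each is the closure of its positive points. Hence they are equal.

\medskip
$\bullet$ Step 2: We show that $\tau$ depends on neither $J$ nor the chosen signs.

By Step 1, $Q$ is invariant under permutations of $J$. Hence $\tau/(k+1)$ is the largest $t$ such that $t\one_J\in\Pc$. Every nonzero entry of $t\one_J$ is a smallest one, so Lemma~\ref{lem:move}(ii) lets us move it to any empty position, with any allowed sign. Since $N>k+1$, such moves connect all choices of $J$ and of the signs.

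We may thus define $w_{k+1}:=\tau-W_k$. This number is nonnegative because $Q$ contains a $k$-sparse point with entries $w_1,\dots,w_k$.

\medskip
$\bullet$ Step 3: We show that $w_{k+1}\le w_k$.

Suppose $w_{k+1}>w_k$. Summing the constraints of $R$ with $|T|=k$ gives $k\tau\le(k+1)W_k$. Hence $w_k<W_k/k$, so $w_1>w_k$ and $W_r/r>W_k/k$ for $1\le r<k$. Let $J=\{1,\dots,k+1\}$ and, for small $\eta>0$, define
\[
v:=(1-\eta)\,(w_1,\dots,w_k,w_k)+\eta\,\frac{W_k}{k}\,\one_J\in\R^J .
\]
Its entries on $J$ are positive, and its sum is less than $\tau$. Let $L\subseteq J$ be the set of positions of its smallest entries. Then $k,k+1\in L$ and $1\notin L$. The constraints with $1\le|T|<k$ hold strictly at $v$. Moreover, $\langle\one_{J\setminus\{q\}},v\rangle\le W_k$ for all $q\in J$, with equality exactly for $q\in L$. So $v\in Q$, and these last equalities are its only active constraints.

The direction $\one_L-(|L|-1)\e_1$ preserves the active constraints, so it is feasible. By Lemma~\ref{lem:move}(ii), $\e_i-\e_q$ is feasible for each $q\in L$. Adding all these directions shows that $|L|\e_i-(|L|-1)\e_1$ is feasible, which gives (a) of Lemma~\ref{lem:forbid}. On the other hand,
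\[
n:=\one_{J\setminus\{k\}}+2\cdot\one_{J\setminus\{k+1\}}
\]
is normal at $v$, with $n_1=3$, $n_k=2$ and $n_{k+1}=1$. The direction $-\e_k-\e_{k+1}$ strictly decreases every active constraint, so (b) holds as well. This is a contradiction.

\medskip
Steps 1--3 give \eqref{eq:ind} for $k+1$, which completes the induction.
\end{proof}

Most constraints in use are given by one formula in all dimensions. For these, the classification has no gap.

\begin{corollary}\label{cor:all}
For $N\ge3$, let $\Pc^N\subseteq\R^N$ be a constraint set with sign cone $\Cc^N$ that is CP admissible or contains the origin in its interior. Suppose that $\Pc^{N+1}\cap(\R^N\times\{0\})=\Pc^N\times\{0\}$. Then $\Pc^N$ is $K$-safe for all $N$ and all $2\le K<N$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\Pc^N=\Cc^N$ for all $N$;
\item[(ii)] there is one sequence $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$ such that $\Pc^N=\Cc^N\cap\Pi(w_1,\dots,w_N)$ for all $N$.
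\end{itemize}
\end{corollary}

\begin{proof}
``If''. This follows from Theorems~\ref{thm:cone} and \ref{thm:perm}.

``Only if''. Apply Theorem~\ref{thm:main} to $\Pc^{N+2}$ with $K=N+1$, and restrict to the first $N$ coordinates. Thus each $\Pc^N$ is either $\Cc^N$ or of the form $\Cc^N\cap\Pi(w)$. The same alternative occurs for all $N$, because the ranges at the origin do not depend on $N$. In the second case, $w$ is determined by $W_k=\max\{\|x\|_1\mid x\in\Pc^N\cap\Sigma_k\}$. Restricting $\Pi(w_1,\dots,w_{N+1})$ to $\R^N$ gives $\Pi(w_1,\dots,w_N)$, so the weights are consistent.
\end{proof}

\begin{remark}
Each test matrix above has a nontrivial block of at most $K+1$ columns, and the other columns are orthogonal to this block. Those other columns may be replaced by any system of coherence below $1/(2K-1)$ in the orthogonal complement, since $(\mathbf E)$ is preserved by orthogonal direct sums. Random sign vectors provide such a system in dimension $O(K^2\log N)$. Hence Theorem~\ref{thm:main} remains true if safety is required only for matrices with a fixed number $m\ge cK^2\log N$ of rows, where $c$ is an absolute constant.
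\end{remark}

\section{Necessary and Sufficient Conditions for Preserving Condition $(\mathbf H)$}\label{sec:H}

Theorem~\ref{thm:main} does not describe the vectors with exactly $K$ nonzero entries. The following example shows that its conclusion can fail for them.

\begin{example}
Let $\Pc=\{x\mid\|x\|_\infty\le1,\ \|x\|_2^2\le K-\frac12\}$. This set agrees with the cube on $\Sigma_{K-1}$. At each $v\in\Pc\cap\Sigma_{K-1}$, the ranges are equal and at least $1/\sqrt2$. By Proposition~\ref{prop:suff}, $\Pc$ is $K$-safe. However, $\Pc_S$ is not a polytope when $|S|=K$.
\end{example}

For condition $(\mathbf H)$, the remaining freedom can be described exactly.

\begin{theorem}\label{thm:H}
For a CP admissible constraint set $\Pc\ne\Cc$, the following are equivalent:
\begin{itemize}
\item[(i)] $(\mathbf H)$ holds on $\Pc$ for every $A\in\Rec(\R^N)$;
\item[(ii)] $(\mathbf H)$ holds on $\Pc$ for every $A\in\Rec(\Cc)$;
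\item[(iii)] $\Pc$ has properties P1--P3.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cone} and Proposition~\ref{prop:suff} give (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). Assume (i). Then $\Pc$ is $K$-safe with $\rho<\infty$, and P1 follows from Theorem~\ref{thm:main}.

Under (i), the proof of Lemma~\ref{lem:test} applies to every $J\subsetneq S$, whether reached or not. In Lemma~\ref{lem:compare}, the bound by $|v|_{\min}$ served only to show that $J$ is reached, so it can be dropped. The proof of Lemma~\ref{lem:move} then applies with $\rho$ in place of $|v|_{\min}$. Since all ranges are at most $\rho$, we obtain P2.

By P2, any entry of a vector in $\Pc\cap\Sigma_K$ can be moved to any empty position, with any allowed sign. Since $N>K$, whether $x\in\Cc\cap\Sigma_K$ lies in $\Pc$ depends only on the multiset of the numbers $|x_i|$.

Suppose that P3 fails at $v$, so that $b(v)=0$. Let $J:=\supp(v)$, choose $S\supseteq J$ with $|S|=K$, and normalize so that $v\ge0$ and $\R^S_+\subseteq\Cc$. Move a $K$-sparse vector of larger $\ell_1$-norm to $\R^S_+$, and average it over the permutations of $S$. This gives $u=t\one_S\in\Pc$ with $Kt>\|v\|_1$. We consider two cases.

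\emph{Case 1: $S=J\cup\{i\}$.} The directions $u-v$ and $\e_i-\e_l$, $l\in J$, are feasible at $v$. Hence so is
\[
u-v+\sum_{l\in J}(t-v_l)_+(\e_i-\e_l).
\]
This direction is nonpositive on $J$ and has a positive sum. It is therefore a positive multiple of $\e_i-c$, where $c\in\R^J_+$ and $\|c\|_1<1$. Put $s:=1-\|c\|_2^2$. Let $A_{\bullet i}:=c+\sqrt s\,\e_i$, and let $A_{\bullet l}:=\e_l$ for $l\ne i$. Then
\[
s\,(A^TA)^{-1}=s\sum_{l\ne i}\e_l\e_l^T+(\e_i-c)(\e_i-c)^T .
\]
Row $i$ is strictly dominant because $\|c\|_1<1$. For $l\ne i$, let $\beta:=\|c\|_1-c_l$. The margin in row $l$ is
\[
s+c_l^2-c_l(1+\beta)\ge1-\beta^2-c_l(1+\beta)=(1+\beta)(1-\|c\|_1)>0 .
\]
So $A\in\Rec(\R^N)$ by Lemma~\ref{lem:dd}. For the signal $v+\varepsilon(\e_i-c)$ with small $\varepsilon>0$, the minimizer on $\Pc_J$ is $v$, since $A(\e_i-c)=\sqrt s\,\e_i$. All gains at $J$ vanish, contradicting $(\mathbf H)$.

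\emph{Case 2: $|J|\le K-2$.} By P1, formula \eqref{eq:range} is valid on $\Pc_J$. Thus $b(v)=0$ implies $w_{|J|+1}=0$ and $W_{|J|}=\|v\|_1<Kt$. Take a chain matrix $G$ on $S$, and let $v'$ be the minimizer on $\Pc_J$ for the signal $u$. As all parameters tend to $1$, $G$ tends to the all-ones matrix. Meanwhile $v'$ stays bounded and $\langle\one_S,u-v'\rangle\ge Kt-W_{|J|}>0$. For parameters near $1$, the vector $g=G(u-v')$ is therefore positive on $S$. Lemma~\ref{lem:tight}, applied to the level set $J_0=J$, gives $\|v'\|_1=W_{|J|}=W_{|J|+1}$. Hence $b(v')=0$, which again contradicts $(\mathbf H)$.
\end{proof}

\section{Conclusions}\label{sec:end}

For uniform recovery via constrained matching pursuit, sign constraints never hurt and can help, and their effect is described exactly by the one-sided condition $(\mathbf E)$. Intersecting with a signed permutohedron neither helps nor hurts. Within the classes considered here, any set that differs from these on $(K-1)$-sparse vectors destroys recovery for some matrix on which the OMP succeeds. For fixed $N$ and $K$, the shape of a safe set on vectors with exactly $K$ nonzero entries is determined here only under condition $(\mathbf H)$. Determining it from safety alone, and extending the classification to noisy measurements, remain open.

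\begin{thebibliography}{99}

\bibitem{AG} O. Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

\bibitem{BEZ} A. M. Bruckstein, M. Elad, and M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. \emph{IEEE Trans. Inform. Theory}, 54, 2008.

\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

\bibitem{EGSH} C. Elvira, R. Gribonval, C. Soussen, and C. Herzet. When does OMP achieve exact recovery with continuous dictionaries? arXiv:1904.06311, 2019.

\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{IDP} Y. Itoh, M. F. Duarte, and M. Parente. Perfect recovery conditions for non-negative sparse modeling. arXiv:1512.02743, 2015.

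\bibitem{Mo} Q. Mo. A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708, 2015.

\bibitem{NSID} T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune. $K$-step analysis of orthogonal greedy algorithms for non-negative sparse representations. \emph{Signal Processing}, 188, 2021.

\bibitem{PC} J.-S. Pang and R. Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Math. Programming Study}, 25, 1985.

\bibitem{PRK} Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad. Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. In \emph{Proc. 27th Asilomar Conference on Signals, Systems and Computers}, 1993.

\bibitem{RTS} K. N. Ramamurthy, J. J. Thiagarajan, and A. Spanias. Recovering non-negative and combined sparse representations. arXiv:1303.4694, 2013.

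\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SM} J. Shen and S. Mousavi. Exact support and vector recovery of constrained sparse vectors via constrained matching pursuit. arXiv:1903.07236, 2019.

\bibitem{SGIH} C. Soussen, R. Gribonval, J. Idier, and C. Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{Tropp} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 50, 2004.

\end{thebibliography}

\end{document}
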